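# Max–Min Partitioning of Graphs with Few Bonds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A bond of a connected graph is a partition of its vertices into two connected sets. An algorithm is presented which divides a vertex-weighted graph with $n$ vertices, $m$ edges and $b$ bonds into any prescribed number $q$ of connected components, making the lightest as heavy as possible, in $O(mnq^2b^2\log b)$ operations. The min–max problem and three related problems are also solved in time polynomial in $n$ and $b$. It is then proved that, for fixed $s$ and $t$, a connected graph has $O(n^{t-1})$ bonds unless it has as a minor $K_{2,t}$ or a chain of complete bipartite graphs called the braid $B_s$. The exponent is best possible for $s\ge4$. This settles the complexity of all five problems on every minor-closed class: they are NP-hard if the class contains every $K_{2,t}$ or every braid, and polynomial otherwise.

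KEY WORDS: graph partitioning, max–min partition, bond, graph minor, complexity analysis, NP-completeness

CR CATEGORIES: 5.25, 5.32

## 1. *Introduction*

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and $m$ edges, in which each vertex $v$ carries a nonnegative weight $w(v)$. A set of vertices is *connected* if it is nonempty and induces a connected subgraph. The weight $w(S)$ of a set $S$ is the total weight of its members. A *$q$-partition* divides $V$ into $q$ connected sets, its *components*. We consider five problems, in which $q$, $L$ and $U$ are part of the input:

(a) Find a $q$-partition whose lightest component is as heavy as possible.

(b) Find a partition with as many components as possible, each of weight at least $L$.

(c) Find a $q$-partition whose heaviest component is as light as possible.

(d) Find a partition with as few components as possible, each of weight at most $U$.

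(e) Find a $q$-partition with all component weights in $[L,U]$, if there is one.

For trees, Perl and Schach [15] solve (a) by shifting cuts down the tree and (b) by scanning it from the leaves. Problems (c) and (d) are solved in [3] and [13], and linear algorithms for (a) and (c) are given in [8]. Ito et al. [9] give a polynomial algorithm for (e).

Beyond trees, polynomial algorithms are known for (a) on ladders [2] and for (e) on cactus graphs [6]. On the other hand, (a) is NP-hard on grids with three rows [1]. Problem (e) is NP-hard on series-parallel graphs, although it is pseudopolynomial for bounded treewidth [10]. We know of no polynomial algorithm for any of the five problems on outerplanar graphs with arbitrary weights.

Perl and Schach observe that on general graphs even $q=2$ is hard, by a reduction from PARTITION. In a tree this case is trivial, because a single cut has only $n-1$ possible positions. The possible positions of a single cut in a graph are its 2-partitions, or *bonds*. Let $b$ denote their number. We ask whether an abundance of positions for one cut is the only source of difficulty: *can an arbitrary number of cuts be placed optimally in time polynomial in $n$ and $b$?* Enumeration does not suffice, since a graph with few bonds may have exponentially many $q$-partitions and exponentially many spanning trees.

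In Sections 2 and 3 we answer the question affirmatively for all five problems. The algorithm performs a bottom-up scan of all the spanning trees at once. Its closest predecessor is the algorithm of Buchin and Selbach [6], which tries the ways of opening each cycle of a cactus. We use the method of Ito et al. [9] to keep the tables short, and Megiddo's parametric search [14] to optimize. Bounds in terms of the number of minimal vertex separators are familiar for other problems, such as treewidth [5].

In Section 4 we turn to the number of bonds. The *braid* $B_s$ has $s$ *columns* $\{x_i,y_i\}$, $1\le i\le s$, and its edges are the four edges between each two consecutive columns. We prove that, for fixed $s$ and $t$, a graph with neither $K_{2,t}$ nor $B_s$ as a minor has $O(n^{t-1})$ bonds. One step of the proof resembles the extraction of fans and strips in Ding's description of graphs without a $K_{2,t}$ minor [7], but we do not use his theorem.

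Section 5 completes the classification of minor-closed classes. For example, the five problems are polynomial on graphs with no $K_{2,4}$ minor, which include the outerplanar graphs, and NP-hard on graphs with no $K_{2,5}$ minor. We also give two conditional lower bounds, one on the exponent and one for classes which need not be closed under minors.

## 2. *The Partition Algorithm*

The two components of a bond are called its *sides*. Choose a root $r\in V$. For each vertex $v$, fix an ordering $K_1,\dots,K_p$ of the components of $G-v$, with $r\in K_p$ if $v\ne r$. Every bond has exactly one side $R$ which avoids $v$, and this side lies in some $K_j$. Put

$$S(v,R)=(\{v\}\cup K_1\cup\dots\cup K_j)\setminus R .$$

A *state* is a pair $(v,S)$ in which $S=V$ or $S=S(v,R)$ for some such $R$. Thus each vertex has at most $b+1$ states. Since $K_1$ is a side, $(v,\{v\})$ is a state.

A *join* for the state $(v,S)$ is a pair of states $(v,S')$, $(u,S'')$ such that $vu\in E$ and $S$ is the disjoint union of $S'$ and $S''$.

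We describe the algorithm for problem (e), allowing one of the bounds to be infinite. For each state and each number of cuts $k$, $0\le k<q$, it builds a table $A(v,S,k)$ of possible weights for the unfinished component containing $v$. Entries for $k\ge q$ are ignored.

**The Bond Scanning Algorithm**

1. Set $A(v,\{v\},0)=\{w(v)\}$ for every $v$, and make all other tables empty.
2. Perform steps 3 and 4 for each state $(v,S)$, in order of increasing $|S|$.
3. For each join $(v,S')$, $(u,S'')$ for $(v,S)$, and all $x\in A(v,S',k')$ and $y\in A(u,S'',k'')$, enter $x+y$ in $A(v,S,k'+k'')$. If $L\le y\le U$, also enter $x$ in $A(v,S,k'+k''+1)$.
4. Thin each table of $(v,S)$. If $U=\infty$, keep only its largest value. If $L=-\infty$, keep only its smallest. Otherwise, while it contains values $x<y<z$ with $z-x\le U-L$, delete $y$.
5. Accept if and only if $A(r,V,q-1)$ meets $[L,U]$.

*Remark.* Thinning does not change which translates of $[L,U]$ a table meets. This is clear when a bound is infinite. Otherwise, a translate containing the deleted value $y$ must contain $x$ or $z$.

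The following lemma shows that these states suffice for scanning every spanning tree. In a spanning tree rooted at $r$, let $D(u)$ consist of $u$ and its descendants.

LEMMA 2.1. *In any spanning tree rooted at $r$, the sons $u_1,\dots,u_\ell$ of each vertex $v$ can be ordered so that $(v,\{v\}\cup D(u_1)\cup\dots\cup D(u_i))$ is a state for $0\le i\le\ell$.*

PROOF. The *branches* at $v$ are the sets $D(u_i)$ and, if $v\neq r$, the set $V\setminus D(v)$. They are connected, each is adjacent to $v$, and they partition $V\setminus\{v\}$. Hence each $K_j$ is a union of branches.

Contract the branches in $K_j$, take a spanning tree of the resulting connected graph, and repeatedly remove a leaf. This lists the branches in $K_j$ so that every nonempty final segment of the list has a connected union. The last branch may be prescribed. If $v\ne r$, we make $V\setminus D(v)$ last in $K_p$. Concatenate the lists for $K_1,\dots,K_p$.

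Let $S$ consist of $v$ and the first $i$ branches. If $S\ne V$, the next branch lies in some $K_j$, and $R=K_j\setminus S$ is connected. Its complement consists of $v$ and some branches, so it too is connected. Thus $R$ is a side and $S=S(v,R)$. □

VALIDITY PROOF OF THE BOND SCANNING ALGORITHM. By induction on $|S|$, every value $x\in A(v,S,k)$ comes from a partition of $S$ into $k+1$ connected sets, of which the one containing $v$ has weight $x$ and the others have weights in $[L,U]$. Indeed, step 3 either merges two unfinished components along $vu$ or finishes the one containing $u$. Hence acceptance yields a solution, which is recovered by storing with each value the join and the values that produced it.

Conversely, suppose that a solution exists. Choose a spanning tree $T$ containing a spanning tree of each of its components, and call the other $q-1$ edges of $T$ *cuts*. Consider the states supplied by Lemma 2.1. For such a state $(v,S)$, let $k$ be the number of cuts inside $S$, and let $a$ be the weight of the part of $v$'s component which lies in $S$. We claim that $A(v,S,k)$ meets every translate $I$ of $[L,U]$ containing $a$.

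This is clear for $S=\{v\}$. Otherwise $(v,S)$ has a join $(v,S')$, $(u,D(u))$ consisting of two smaller such states. Let $a',a''$ and $A',A''$ be the corresponding weights and tables. By the remark we may ignore step 4.

*Case 1. The edge $vu$ is not a cut.* Then $a=a'+a''$. Since $a'\in I-a''$, some $x\in A'$ lies in $I-a''$. Then $a''\in I-x$, so some $y\in A''$ lies in $I-x$. Step 3 enters $x+y\in I$.

*Case 2. The edge $vu$ is a cut.* Then $a=a'$, and $a''$ is the weight of a whole component. Hence there are $x\in A'\cap I$ and $y\in A''\cap[L,U]$, and step 3 enters $x$.

Applying the claim to $(r,V)$ and $I=[L,U]$ shows that the algorithm accepts. □

## 3. *Complexity Analysis of the Algorithm*

An addition, subtraction or comparison of weights counts as one operation. Every table entry is the weight of a set of vertices, so the lengths of the numbers remain polynomial. The edges of a spanning tree determine distinct bonds, so $b\ge n-1$.

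THEOREM 3.1. *On a connected graph with $b$ bonds, problems* (a) *and* (c) *can be solved in $O(mnq^2b^2\log b)$ operations, problems* (b) *and* (d) *in $O(mn^2b^2)$, and problem* (e) *in $O(mb^2(n+q^4\log b))$.*

PROOF. *Initialization.* The bonds separating two given vertices can be listed in $O(m)$ operations per bond [18]. Doing this for $r$ and each other vertex lists all bonds in $O(nmb)$ operations. We store the states of each vertex in a trie of incidence vectors. For each edge $vu$ and each pair of states of $v$ and $u$, we test in $O(n)$ operations whether they form a join. There are $O(mb^2)$ joins, and they are found in $O(mnb^2)$ operations.

*One bound.* If a bound is infinite, each table holds at most one value, so a scan takes $O(mq^2b^2)$ operations. For (b) and (d) we scan with $q=n$ and apply step 5 to every table $A(r,V,k)$.

*Two bounds.* The values in $A(v,S,k)$ lie between $w(S)-kU$ and $w(S)-kL$, a range of length $k(U-L)$. After thinning, values two places apart in sorted order differ by more than $U-L$. Hence a table retains at most $2q$ values, and each join generates $O(q^4)$ entries. Sorting these and thinning in one pass gives the bound for (e).

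*Optimization.* Let $W_{\min}$ be the optimum of (a). A scan with $L=x$ and $U=\infty$ tests whether $x\le W_{\min}$. We run a further scan, with $U=\infty$, in which every comparison "$y\ge L$" is replaced by "$y>W_{\min}$". Once its tables for one value of $|S|$ are complete, we sort their entries. A binary search using $O(\log b)$ tests determines which of them exceed $W_{\min}$, so the scan can proceed.

Some entry of this scan equals $W_{\min}$. Otherwise it would coincide with the scan for $L=W_{\min}$, which accepts, and it would yield a $q$-partition whose components are all heavier than $W_{\min}$. Thus $W_{\min}$ is the largest entry which passes the test. There are $O(n\log b)$ tests in all, and one more scan gives the partition. Problem (c) is symmetric. □

## 4. *Graphs with Few Bonds*

THEOREM 4.1. *For all $s,t\ge2$ there is a constant $c(s,t)$ such that every connected $n$-vertex graph with neither $K_{2,t}$ nor $B_s$ as a minor has at most $c(s,t)\,n^{t-1}$ bonds.*

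Until the end of the proof, $s$ and $t$ are fixed, and all graphs are connected and have neither of these minors. We color the sides of a bond red and blue. The idea is that there are at most $t-1$ places where the two colors can be pulled apart. Once these places are specified, only boundedly many choices remain.

We require some definitions. The *boundary* $N(R)$ of a set $R$ consists of its neighbors outside $R$. An *$R$-path* is a path whose inner vertices, if any, lie in $R$. A *region* consists of a connected set $R\ne V$, a red–blue coloring of $N(R)$, and a set of *demands*, which are pairs of boundary vertices of equal color. A *partial filling* extends the coloring to a subset of $R$ so that:

(i) every colored vertex is joined to the boundary by a monochromatic path;

(ii) the vertices of each demand are joined by a monochromatic $R$-path.

It is a *filling* if it colors all of $R$. A *rung* of a filling is an edge with ends of different colors, at least one of them in $R$. The ends of rungs which lie in $R$ are its *terminals*. A region is *tight* if in no partial filling does a connected set of uncolored vertices of $R$ have both a red and a blue neighbor.

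Any coloring of $R\cup N(R)$ *induces* a region on $R$, whose demands are all pairs of boundary vertices joined by monochromatic $R$-paths.

*Remark.* Suppose that $R$ is recolored by a partial filling of the induced region. Then a monochromatic path with both ends outside $R$ can be repaired by changing only its passages through $R$, since the ends of each passage form a demand.

LEMMA 4.2. *Let $f$ be a filling of a tight region on $R$.*

(1) *If a partial filling $f_0$ is a restriction of $f$, then each component of its uncolored vertices has, under $f$, the same color as all its neighbors. Consequently $f_0$ colors every terminal of $f$, and $f$ is the only filling extending $f_0$.*

(2) *For every connected $R'\subseteq R$, the region induced by $f$ on $R'$ is tight, and $f$ restricts to a filling of it. Substituting any of its fillings into $f$ gives a filling of $R$.*

PROOF. By tightness, the neighbors of an uncolored component all have one color. Each vertex of the component is joined to the boundary by an $f$-monochromatic path, which passes through such a neighbor. This proves (1).

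A monochromatic path from $R'$ to $N(R)$ meets $N(R')$, so $f$ restricts to a filling of $R'$. By the remark, substituting a partial filling of $R'$ into $f$ gives a partial filling of $R$. The other assertions of (2) follow. □

LEMMA 4.3. *For every $d$ there is a number $h$ with the following property. If a tight region has at most $d$ boundary vertices, and every edge with both ends in $R$ is a rung of some filling, then every filling has at most $h$ terminals.*

PROOF. Let $f$ be a filling with very many terminals. We find an edge inside $R$ which is a rung of no filling. Colors, rungs and terminals refer to $f$ unless otherwise stated.

*Threads.* Fix a spanning tree of each monochromatic component of $G[R]$. For each demand choose a monochromatic $R$-path whose interior is empty or is a path in one of these trees. The union of the interiors is a forest. Mark the ends of the interiors and the vertices of degree at least three in this forest. The unmarked vertices form paths, each contained in every chosen path that meets it.

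Call these paths *threads*, and regard each marked vertex and each boundary vertex as a thread of one vertex. There are at most $\binom d2$ demands, so there are at most $\tau=4d^2$ threads. Coloring only the threads gives a partial filling. By Lemma 4.2(1), all ends of rungs lie on threads, and each component of the remaining vertices of $R$ has the color of all its neighbors. Moreover:

(∗) *A monochromatic path in $R$ joining two vertices of a thread contains every terminal between them on that thread.*

Otherwise we could use this path to divert every chosen path through the missed terminal. This would give a partial filling which is a restriction of $f$ and leaves a terminal uncolored.

*A window without crossings.* Put $\Lambda=8t(\tau+2)$. If $f$ has enough terminals, the pigeonhole principle and Ramsey's theorem give threads $P,Q$ and rungs $x_iy_i$, $1\le i\le s\Lambda$, with the following property. When $P$ and $Q$ are suitably directed, the $x_i$ strictly increase along $P$, and the $y_i$ either strictly increase along $Q$ or are all equal. Say that $P$ is red and $Q$ is blue.

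Divide these rungs into $s$ consecutive groups of $\Lambda$. The subpaths of $P$ and $Q$ spanned by a group form a *window*. A *crossing* in a window is any pair of rungs $xy'$, $x'y$ with all ends in the window, where $x<x'$ on $P$ and $y<y'$ on $Q$.

Suppose that every window has a crossing. Then the $y_i$ are distinct, and the windows are disjoint. Choose a crossing in each window, and break $P$ just after $x$ and $Q$ just after $y$. Contracting the resulting segments gives a $B_{s+1}$ minor, which is impossible. Hence some window $(P_0,Q_0)$ has no crossing.

*A cell without exits.* Divide the $\Lambda$ selected rungs of this window into consecutive groups of four. The subpaths $P',Q'$ spanned by a group form a *cell*. The threads, with $P_0$ and $Q_0$ removed, consist of at most $\tau+2$ *outer paths*. An *exit* of a cell is an $R$-path from an inner vertex of $P'$ or $Q'$ to an outer path, with no inner vertex on a thread.

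Suppose that $t$ cells have exits from their paths $P'$ to the same outer path $O$. These $t$ disjoint paths are adjacent both to $Q_0$ and to the connected set consisting of $O$ and the interiors of the exits. This gives a $K_{2,t}$ minor. The same argument applies to the paths $Q'$, which have inner vertices only when they are disjoint. Thus at most $2(t-1)(\tau+2)$ cells have exits. There are $2t(\tau+2)$ cells, so some cell $(P',Q')$ has none.

Renumber so that the first and last selected rungs of this cell are $x_1y_1$ and $x_4y_4$, and call their ends *corners*. Let $C\subseteq R$ consist of the inner vertices of $P'$ and $Q'$, together with the components of nonthread vertices adjacent to them.

Every vertex $z\in N(C)$ is a corner. Indeed, $z$ lies on a thread and is reached from an inner vertex $v$ of $P'$ or $Q'$ by an $R$-path with no other thread vertex. As there is no exit, $z\in P_0\cup Q_0$. If $z$ has the color of $v$, then (∗) shows that no corner lies strictly between them on their thread. If it has the other color, then $vz$ is a rung, which crosses neither $x_1y_1$ nor $x_4y_4$. In either case $z\in P'\cup Q'$, as required. In particular, every rung with an end in $C$ joins $P'$ to $Q'$.

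*An edge which is never a rung.* Let $e$ be an edge of $P'$ between two of its inner vertices. By hypothesis, $e$ is a rung of some filling $g$. Choose a shortest $g$-monochromatic $R$-path for each demand. By Lemma 4.2(1), each end of $e$ lies on one of these paths. Following them in both directions until they leave $C$, we obtain two paths between corners, each containing an end of $e$. They are disjoint because their $g$-colors differ, so the four corners are distinct and all lie in $R$.

Shortest paths have no chords, so neither path joins $x_1$ to $y_1$. Hence one of them, $M$, starts at $x_1$, the other, $M'$, starts at $y_1$, and both end in $\{x_4,y_4\}$.

We return to the colors of $f$. Let the longest red initial segment of $M$ end at $x\in P'$, and the longest blue initial segment of $M'$ at $y\in Q'$. By (∗), $M$ contains all terminals of $P'$ up to $x$, and $M'$ contains all terminals of $Q'$ up to $y$. Since $M'$ contains an end of $e$, which is red, it continues along a rung $yx'$. Disjointness gives $x'>x$. Then $x\neq x_4$, so $M$ continues along a rung $xy'$, and likewise $y'>y$. This is a crossing, a contradiction. □

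LEMMA 4.4. *For every $d$ there is a number $F(d)$ such that a tight region with at most $d$ boundary vertices has at most $F(d)$ fillings.*

PROOF. If an edge with both ends in $R$ is a rung of no filling, contract it. This preserves the number of fillings. It also preserves tightness, since partial fillings of the new region lift to the old one. After repeating this operation we can apply Lemma 4.3. It therefore suffices to find a bound $\varphi(d,h)$ for tight regions with at most $d$ boundary vertices, all of whose fillings have at most $h$ terminals. We use induction on $h$, for all $d$ simultaneously.

Fix a filling $f$ with terminal set $Z$, and let $R'$ be a component of $G[R\setminus Z]$. We claim that *every filling $g\ne f$ has a terminal in $R\setminus R'$.*

Suppose that $g$ has no such terminal. The set $R'$ is monochromatic under $f$, say red. Each $f$-blue vertex of $R$ is joined to the boundary by an $f$-blue path which, apart from its last vertex, lies in $R\setminus R'$. This path contains no terminal of $g$, so it is also $g$-blue. Consequently the $f$-blue vertices and the $g$-red vertices are disjoint, and they form a partial filling which is a restriction of both $f$ and $g$. Lemma 4.2(1) gives $g=f$, proving the claim.

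If $h=0$, then $R'=R$, so we may take $\varphi(d,0)=1$. Let $h\ge1$, and consider the region induced on $R'$ by any filling $g$. It is tight and has at most $d+h$ boundary vertices. Each of its fillings, substituted into $g$, gives a filling $g'$ of $R$. If $g'=f$, it has no terminal in $R'$. Otherwise it has at most $h-1$ there, by the claim. Hence the induced region has at most $\varphi(d+h,h-1)$ fillings.

A component $R'$ with only one neighbor must take that neighbor's color. There are at most $t(d+h)^2$ other components, since $t$ components with two common neighbors would give a $K_{2,t}$ minor. A filling is determined by its colors on $Z$ and by the demands and fillings it induces on these components. We may therefore take

$$\varphi(d,h)=2^h\left(2^{(d+h)^2}\varphi(d+h,h-1)\right)^{t(d+h)^2}.\qquad\square$$

PROOF OF THEOREM 4.1. We use two known facts.

- A graph with no $K_{2,t}$ minor has a tree decomposition with at most $2t-1$ vertices in each bag [4]. We fix one with at most $n$ nodes.
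- If a family of subtrees of a tree has no $t$ pairwise disjoint members, then at most $t-1$ nodes meet all its members. The use of this fact in a tree decomposition follows Robertson and Seymour [16].

Consider a bond, colored red and blue. Call a connected set $R$ *loose* if it contains a whole side or if the region induced on it is not tight. In either case $R\cup N(R)$ contains both colors.

We claim that there are no $t$ loose sets which are pairwise disjoint and nonadjacent. Suppose there were. None could contain a whole side, since it would then meet or be adjacent to each of the others. In each of the $t$ sets, substitute a partial filling which leaves a connected uncolored set adjacent to both colors. By the remark and condition (i), the red vertices remain connected, and so do the blue ones. Together with the $t$ uncolored sets they form a $K_{2,t}$ minor, a contradiction.

The nodes whose bags meet a connected set form a subtree, and sets with disjoint subtrees are disjoint and nonadjacent. Hence there are $t-1$ bags, not necessarily distinct, whose union $Z$ meets every loose set. Put $d=(t-1)(2t-1)$, so that $|Z|\le d$.

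No component of $G-Z$ is loose. Each therefore carries a tight region, and, since it contains no whole side, the bond restricts to a filling of that region. As before, a component with one neighbor takes that neighbor's color, and there are at most $td^2$ others. The bond is determined by the bags, the colors on $Z$, and the demands and fillings of these components. Thus

$$b\le n^{t-1}\,2^d\left(2^{d^2}F(d)\right)^{td^2}.\qquad\square$$

*Remark.* The exponent $t-1$ is best possible for $s\ge4$. For $t=2$, take a path. For $t\ge3$, take a *theta graph*, consisting of two hubs joined by $t-1$ internally disjoint paths. If the paths have nearly equal lengths, cutting each once gives $\Omega(n^{t-1})$ bonds. No bond is crossed by $t$ edges, so there is no $K_{2,t}$ minor. There are no two disjoint cycles, so there is no $B_4$ minor.

## 5. *Graphs with Many Bonds*

The NP-complete problem PARTITION [12] asks whether $N$ given nonnegative integers, with total $2\sigma>0$, have a subset of sum $\sigma$. Call a set of vertices *shattered* if each of its subsets is its intersection with a side of some bond.

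If $G$ has a shattered set of $N$ vertices, place the integers on them and give all other vertices weight zero. The instance is solvable exactly when $G$ has a 2-partition with both weights equal to $\sigma$. Each of the problems (a)–(e) decides this, with $q=2$ and $L=U=\sigma$.

THEOREM 5.1. *Let $\mathcal G$ be a minor-closed class, and consider problems* (a)–(e) *on its connected members. If $\mathcal G$ contains every $K_{2,t}$ or every $B_s$, then all five problems are NP-hard. Otherwise all five are polynomial. In particular, if $\mathcal G$ omits $K_{2,t}$ and $B_s$, where $s,t\geq 2$, then* (a) *and* (c) *take $O(q^2n^{2t}\log n)$ operations, with a constant depending on $s$ and $t$.*

PROOF. In $K_{2,N}$ the class of $N$ vertices is shattered, since any subset of it can be attached to one of the other two vertices and the rest to the other. In $B_N$ the set $\{x_1,\dots,x_N\}$ is shattered, since any choice of one vertex from each column gives a side. This proves hardness.

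If $\mathcal G$ omits $K_{2,t}$ and $B_s$, then $b=O(n^{t-1})$ by Theorem 4.1, and $m=O(n)$ because the treewidth is bounded. Apply Theorem 3.1. □

COROLLARY 5.2. *Problems* (a)–(e) *are polynomial on graphs with no $K_{2,4}$ minor, and hence on outerplanar graphs. They are NP-hard on graphs of maximum degree at most four with no $K_{2,5}$ minor.*

PROOF. The first assertion follows from $B_3=K_{2,4}$. For the second it suffices to show that a braid has no $K_{2,5}$ minor.

In such a minor, each of the five branch sets of degree two could be reduced to a path, and then to a single vertex by giving the rest of the path to a neighboring branch set. The other two branch sets occupy intervals of columns $[i,i']$ and $[j,j']$, and together they fill every column common to these intervals. A further vertex adjacent to both must therefore lie in column $\max(i,j)-1$ or $\min(i',j')+1$. These columns contain at most four vertices. □

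We now show, conditionally, that the exponent in Theorem 5.1 must grow linearly with $t$. The Exponential Time Hypothesis implies that, for some $\delta>0$, PARTITION cannot be solved in time $2^{\delta N}$ times a polynomial in the input length (see [11]).

PROPOSITION 5.3. *Assume this hypothesis, and fix $t\ge3$ and $\gamma\ge1$. If* (a) *with $q=2$ can be solved on theta graphs with $t-1$ paths in time $O(n^\gamma)$ times a polynomial in the bit length of the largest weight, then $\gamma\ge\delta(t-1)$.*

PROOF. Divide the $N$ integers into $t-1$ groups of nearly equal size. For each group, sort its subset sums and use their successive differences as the weights of the inner vertices of one path. Give each hub weight $2\sigma+1$. The graph has $O(2^{N/(t-1)})$ vertices.

A 2-partition with equal weights must separate the hubs. Separating the hubs amounts to giving the first hub one subset sum from each group. Hence an equal 2-partition exists exactly when the instance is solvable, and this is decided in time $2^{\gamma N/(t-1)}$ times a polynomial. □

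Finally, the number of bonds also governs classes with no closure property, if we measure time more coarsely. Call a bound *quasipolynomial* if it is at most $2^{(\log n)^{O(1)}}$.

PROPOSITION 5.4. *Assume that, for some $\varepsilon>0$ and all large $N$, deciding $N$-bit instances of* PARTITION *requires Boolean circuits of size $2^{N^\varepsilon}$. Then* (a) *can be solved in quasipolynomial time on a class of connected graphs if and only if the number of bonds of its members is quasipolynomially bounded.*

PROOF. Sufficiency follows from Theorem 3.1. For necessity we use Sauer's lemma [17]: a family of subsets of an $n$-set which shatters no set of $N+1$ elements has at most $(n+1)^N$ members. Hence a graph with $b$ bonds has a shattered set of size $N\ge\log b/\log(n+1)$.

If $b$ is not quasipolynomially bounded, then for every $j$ the class has arbitrarily large members with $N\ge(\log n)^j$. An $N$-bit instance of PARTITION can be placed on such a member, giving an input of length polynomial in $n$. With the graph and the shattered set fixed, an algorithm taking time $2^{O((\log n)^\gamma)}$, $\gamma\geq1$, yields circuits of size $2^{O(N^{\gamma/j})}$. For $j>\gamma/\varepsilon$ this contradicts the assumption. □
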